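\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{A}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\lin}[1]{\langle #1\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Dec}{Dec}

\begin{document}

\title{Few Rounds Force Memorization:\\ Optimal Rates for Record-Level Private Federated Learning\\ with I.I.D.\ Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local updates are expected to save communication in federated learning when the agents hold similar data, and most of all when the data are i.i.d. We show that for high-dimensional non-convex problems, any saving beyond a logarithm can force the trained model to contain a training example. Let each agent hold $m$ records drawn from one common distribution, and let the goal be $\|\nabla f\|^2\le\epsilon$ for an $L$-smooth loss on $\R^d$ with initial gap $\Delta$. Suppose $m\le\sqrt d$ and $L\Delta/\epsilon\le d$, up to logarithmic factors. We construct losses for which every algorithm using fewer than $cL\Delta/(\epsilon\log 2m)$ rounds either fails, or outputs a model from which an entire record can be decoded. The algorithm may be randomized, send arbitrary messages, and aggregate them in any way. It follows that record-level differential privacy, imposed on the final model alone, makes the optimal number of rounds $\Theta(L\Delta/(\epsilon\log 2m))$ when there are many agents. This includes regimes in which one round suffices without privacy. The threshold $m\approx\sqrt d$ is sharp up to logarithms: beyond it the saving is polynomial. The lower bound also applies to non-private algorithms with short uploads. When the losses of any two records have gradients within $\delta<\sqrt\epsilon$, the optimal saving in high dimension becomes $\log(2m\epsilon/\delta^2)$. For $m=1$ this is the logarithmic law reported for FedPD.
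\end{abstract}

\section{Introduction}

In federated learning (FL), agents train a common model while their data stay in place. Most methods alternate between local computation and aggregation at a server, and the number of aggregation rounds is the main cost. Zhang, Hong, Dhople, Yin and Liu \cite{fedpd} showed that local computation cannot reduce this number for linear methods on sufficiently heterogeneous non-convex problems. They asked what happens when the local data are related. For local gradients that differ by at most $\delta$, they reported that their method FedPD saves a factor of order $\log(\epsilon/\delta^2)$ as $\delta\to0$.

This saving looks far too small. If $\delta^2\ll\epsilon$, or if the data are i.i.d.\ and each agent has enough of them, one agent can solve the problem alone and upload the answer. That shortcut, however, publishes a model trained on one agent's data. We show that in high dimension \emph{every} shortcut has this defect, in a strong form. Once the model is required not to reveal individual records, the logarithm is the right answer, even for i.i.d.\ data.

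\medskip
\noindent{\bf\underline{Problem Formulation.}} There are $N$ agents. Agent $i$ holds a data set $\cD_i$ of $m$ records, and all $Nm$ records are independent draws from one distribution $\cP$. We consider
\begin{equation}\label{eq:problem}
\min_{\xx\in\R^d} f(\xx)\triangleq\E_{\xi\sim\cP}F(\xx;\xi),
\qquad\text{and write}\qquad
f_i(\xx)\triangleq\frac1m\sum_{\xi\in\cD_i}F(\xx;\xi).
\end{equation}

\begin{assumption}\label{as:1}
For every record $\xi$, the gradient $\nabla F(\cdot\,;\xi)$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:2}
The initial gap satisfies $f(0)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}\label{as:3}
For some $\delta>0$, $\norm{\nabla F(\xx;\xi)-\nabla F(\xx;\xi')}\le\delta$ for all $\xx,\xi,\xi'$.
\end{assumption}

For $m=1$, A\ref{as:3} is the $\delta$-non-i.i.d.\ condition of \cite{fedpd}. A point is \emph{$\epsilon$-stationary} if $\norm{\nabla f(\xx)}^2\le\epsilon$. We use throughout
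\begin{equation}\label{eq:params}
T\triangleq\frac{L\Delta}{\epsilon}\ge1,\qquad
\nu\triangleq\min\Big\{1,\frac{\delta}{\sqrt\epsilon}\Big\},\qquad
\Lambda\triangleq\log_2\frac{2m}{\nu^2}.
\end{equation}
Gradient descent needs order $T$ rounds. In the usual case $\delta^2\ge\epsilon$ we have $\nu=1$ and $\Lambda=\log_2 2m$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

An \emph{$(R,Q)$-algorithm} runs for $R$ rounds. In each round the server sends a message to each agent. Each agent then makes up to $Q$ adaptive queries $(\xx,\xi)\mapsto(F(\xx;\xi),\nabla F(\xx;\xi))$, at any points and on any records that it holds, and replies. After round $R$ the server outputs $\hat\xx$. The loss is accessible only through these queries, which expresses that data stay in place. Nothing else is restricted. Messages can have any length, agents can keep state and play different roles, and all parties can share randomness.

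An algorithm is \emph{$(\alpha,\beta)$-private} \cite{dmns,dr} if, for every loss satisfying the assumptions, every two data sets that differ in one record, and every event $O$, the two outputs satisfy $\Pr[\hat\xx\in O]\le e^\alpha\Pr[\hat\xx'\in O]+\beta$. This is the weakest of the usual notions in FL. It protects single records, not agents, and it constrains only the final model.

\medskip
\noindent{\bf\underline{Questions to address.}} The following refine the questions on aggregation and communication efficiency raised in \cite{fedpd}.

\noindent\textsf{Q1 (memorization).} What must a model reveal if it was trained in few rounds?

\noindent\textsf{Q2 (communication).} How many rounds can local computation and arbitrary aggregation save for a private algorithm on i.i.d.\ data?

\noindent\textsf{Q3 (local data).} How many records per agent are needed for a substantial saving?

\medskip
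\noindent{\bf\underline{Related Works.}} The lower bound in \cite{fedpd} distributes a chain function of the type introduced in \cite{carmon} among the agents, and its heterogeneity grows with $T$. Patel et al.\ \cite{patel} proved lower bounds for zero-respecting methods in terms of gradient and Hessian dissimilarity. Such bounds necessarily become trivial when one agent can solve the problem alone. The methods in \cite{bvr,patel,fedred} obtain polynomial savings on general non-convex problems with similar data by adopting the iterate of a single agent. Jiang, Rodomanov and Stich \cite{fedred} left the analysis of standard averaging in this setting open. Murata and Suzuki \cite{diff2} gave a record-level private method in which a single agent takes noisy local steps.

The closest lower bounds that we know are those of Menart and Nikolov \cite{mn}, for convex losses. For non-smooth losses, they show that batches smaller than $\sqrt d$ are costly if the answer to each non-adaptive batch of queries is privatized. For smooth losses, they bound the total number of queries under privacy of the output. Our bound counts rounds, allows adaptive non-private computation within a round, and asks nothing of the messages. Lower bounds on interaction in the local model of privacy, such as \cite{stu}, constrain the messages themselves. Memorization is known to be necessary for accurate learning from few samples \cite{brown,attias}. Here samples are plentiful, and memorization is caused by a shortage of rounds.

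Our construction borrows three tools: smoothing a maximum by a local operation \cite{gn}, ``wall'' terms that neutralize large queries \cite{bubeck}, and the fingerprinting principle that an estimate of a mean correlates with the samples it was computed from \cite{buv,dssuv}. The new step is a smooth loss that amplifies this correlation until it blocks the optimizer.

\begin{table}[t]
\centering\small
\caption{Rounds needed for an $\epsilon$-stationary point on i.i.d.\ data, for $\delta^2\ge\epsilon$, constant $\alpha$ and many agents. The regimes omit logarithmic factors.}\label{tab}
\begin{tabular}{l|c|l|l}
\hline
Result & Private & Regime & Rounds\\
\hline
SGD by one agent \cite{gl} & no & $m\gtrsim T\delta^2/\epsilon$ & $1$\\
Noisy gradient descent & yes & any $m$ & $O(T)$\\
\hline
Corollary \ref{cor:lb} (all algorithms) & yes & $m\lesssim\sqrt d$, $T\lesssim d$ & $\Omega(T/\log 2m)$\\
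Theorem \ref{thm:ub}, Case I & yes & any $m$ & $O(1+T/\log 2m)$\\
Theorem \ref{thm:ub}, Case II & yes & $m\gtrsim\sqrt d$ & $\tilde O\big(1+T(\sqrt d/m)^{1/3}\big)$\\
\hline
\end{tabular}
\end{table}

\medskip
\noindent{\bf\underline{Our Main Contributions.}} For Q1, we prove that with fewer than $cT/\Lambda$ rounds, a stationary output can be forced to encode a complete training record (Theorem \ref{thm:main}). For Q2, we deduce a lower bound for all private algorithms and match it, so that the optimal number of rounds is $\Theta(T/\Lambda)$ (Corollary \ref{cor:minmax}). For Q3, we show that when $\delta^2\ge\epsilon$ this law holds up to $m\approx\sqrt d$ and fails beyond it. Table \ref{tab} summarizes the results.

\section{Addressing Open Questions}

We begin with Q1. In our hard problem, a record is a string of $\ell$ bits.

\begin{theorem}[Few rounds force memorization]\label{thm:main}
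Let $N,m,Q,\ell\ge1$, $p\in(0,\frac12]$ and $1\le R\le cT/\Lambda$, and suppose that
\begin{equation}\label{eq:dim}
d\ \ge\ C\Lambda\Big(T+\frac{m^2}{\nu^2}\Big)\Big(\ell+\log\frac{NQT}{p}\Big).
\end{equation}
There is a random loss $F:\R^d\times\{0,1\}^\ell\to\R$, satisfying A\ref{as:1}--A\ref{as:3} for every $\cP$, and a decoder $\Dec_F:\R^d\to\{0,1\}^\ell\cup\{\bot\}$, with the following property. For every $(R,Q)$-algorithm and every data set $\cD=\bigcup_i\cD_i$ of $Nm$ distinct records, with probability at least $1-p$,
\[
\text{either}\quad \Dec_F(\hat\xx)\in\cD,\qquad\text{or}\quad \norm{\nabla f(\hat\xx)}^2>\epsilon\ \text{ for every }\cP .
\]
\end{theorem}

The decoder depends on the loss, but it sees neither the data set nor the messages. Since $\cP$ is arbitrary, the theorem covers the empirical risk as well as the population risk.

\begin{corollary}\label{cor:lb}
Let $\alpha\ge0$ and $1\le R\le cT/\Lambda$, and suppose that
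\begin{equation}\label{eq:dim2}
d\ \ge\ C\Lambda\Big(T+\frac{m^2}{\nu^2}\Big)\big(\alpha+\log(2NmQT)\big).
\end{equation}
Consider an $(R,Q)$-algorithm such that either
\begin{enumerate}
\item[(i)] it is $(\alpha,\beta)$-private with $\beta\le 1/(10Nm)$; or
\item[(ii)] the replies of each agent have fixed lengths that total at most $\alpha$ bits.
\end{enumerate}
Then on some problem satisfying A\ref{as:1}--A\ref{as:3}, its output is $\epsilon$-stationary with probability at most $0.3$.
\end{corollary}

Both statements are proved in Appendix \ref{app:lb}.

\begin{remark}[Proof idea]
The population loss has a long descending track, divided into blocks of $\Theta(\Lambda)$ steps. In each block, every possible record has its own side track, whose directions are those of the main track plus noise. The noise starts small and its variance doubles at each step. An agent sees only the side tracks of its own records. It can average them, but the average fits those records better than the main track does. The loss is built so that this overfitting hides the main track exactly. After $\Theta(\Lambda)$ steps even the averaged noise has constant size, and it hides the exit of the block. Each round therefore passes at most one block. All stationary points before the end of the track involve side tracks, and a side track identifies its record.
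\end{remark}

\begin{remark}[The problem is easy without privacy]
In the construction, the gradient of each record's loss is uniformly within $\sqrt\epsilon/2$ of $\nabla f$. Gradient descent on a single record therefore solves the problem in one round. Doing so with a uniformly random record is $(0,1/(Nm))$-private, so the condition on $\beta$ in Corollary \ref{cor:lb} is optimal up to a constant factor.
\end{remark}

\begin{remark}[Moving data]
The proof uses only that, within a round, each agent accesses $m$ records of $\cD$ that are determined before the round starts. Theorem \ref{thm:main} thus remains true if the records are redistributed adaptively between rounds. It also applies to groups of agents that communicate freely among themselves, with $m$ the number of records in a group.
\end{remark}

\section{A Private Framework with Optimal Rates}

We now turn to Q2 and Q3. The algorithm in this section combines standard components, and its purpose is to show that the lower bound is tight.

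\subsection{The Proposed Algorithm}

Fix $\alpha\in(0,1)$ and $\beta\in(0,\frac12]$, and let $\lambda=\sqrt{2\ln(1.25/\beta)}/\alpha$. Let $\clip$ denote projection onto the ball of radius $\sqrt\epsilon$, and let $Z$ denote a fresh standard Gaussian vector at each occurrence. The parameters are a cohort size $n$, a number $K$ of local steps, and a number $E$ of stages. No agent is used twice.

\medskip
\noindent{\bf Algorithm 1.} Start from $\xx=0$. Each stage consists of two rounds.
\begin{enumerate}
\item The server collects $\nabla f_i(\xx)$ from $n$ new agents, and sets $\hat g=\frac1n\sum_i\nabla f_i(\xx)+\frac{\lambda\delta}{nm}Z$.
\item It sends $(\xx,\hat g)$ to new agents, which start from $\xx_0=\xx$ and follow one of two options.

{\bf Option I} (averaging). Each of $n$ agents runs, for $q=0,\dots,K-1$,
\[
\xx^i_{q+1}=\xx^i_q-\tfrac1L\clip\big(\nabla f_i(\xx^i_q)-\nabla f_i(\xx)+\hat g\big).
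\]
The server sets $\xx\leftarrow\frac1n\sum_i\xx^i_K+\frac{2\lambda K\sqrt\epsilon}{Ln}Z$.

{\bf Option II} (one agent). One agent forms $K$ disjoint batches of $m'=\lfloor m/K\rfloor$ records, with mean losses $f^{(0)},\dots,f^{(K-1)}$, and runs
\[
\xx_{q+1}=\xx_q-\tfrac1L\clip\big(\nabla f^{(q)}(\xx_q)-\nabla f^{(q)}(\xx)+\hat g+\tfrac{2\lambda K\sqrt\epsilon}{m'}Z\big).
\]
The server sets $\xx\leftarrow\xx_K$.
\end{enumerate}
The total number of local steps is drawn in advance, uniformly from $\{0,\dots,EK-1\}$. The last stage is shortened accordingly, and the server outputs its final $\xx$.

\subsection{Convergence and Complexity Analysis}

\begin{theorem}\label{thm:ub}
Suppose A\ref{as:1}--A\ref{as:3} hold. Let $\mu=\max\{1,\delta/\sqrt\epsilon\}$, $n=\lceil C(\mu^2+\lambda(\mu+\Lambda)\sqrt d\,)\rceil$ and $N\ge CnT$. In each case below, Algorithm 1 with $E=\lceil1000\,T/K\rceil$ is $(\alpha,\beta)$-private, uses at most $2E$ rounds, and returns an $\epsilon$-stationary point with probability at least $0.9$.

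\noindent{\bf Case I)} Option I is used, with a suitable $K\in[\Lambda/33,\Lambda]$.

\noindent{\bf Case II)} We have $m\ge C\lambda\sqrt d$, and Option II is used with $K=\lfloor c\,(m/(\lambda\sqrt d))^{1/3}\rfloor$.
\end{theorem}

The proof is in Appendix \ref{app:ub}. Case I and Corollary \ref{cor:lb} together answer Q2.

\begin{corollary}\label{cor:minmax}
Let $\alpha\in(0,1)$, $0<\beta\le1/(10Nm)$, $T\ge C\Lambda$ and $Q\ge m\Lambda$. Let $N$ be as in Theorem \ref{thm:ub}, and let $d$ satisfy \eqref{eq:dim2}. The least $R$ for which an $(\alpha,\beta)$-private $(R,Q)$-algorithm solves every problem satisfying A\ref{as:1}--A\ref{as:3} with probability at least $\frac12$ is
\[
\Theta\left(\frac{L\Delta}{\epsilon\,\log\big(2m\max\{1,\epsilon/\delta^2\}\big)}\right).
\]
\end{corollary}

The conditions on $N$ and $d$ are compatible, because $N$ enters \eqref{eq:dim2} only through its logarithm.

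\begin{remark}[The threshold]
Let $\delta^2\ge\epsilon$, let $\alpha$ be constant, let $N$, $Q$ and $1/\beta$ be sufficiently large polynomials in $d$, and let $T\le d/\log^3d$. If $m\le c\sqrt d/\log d$, with $c$ depending on these choices, the optimal saving over gradient descent is $\Theta(\log 2m)$. If $m=d^{1/2+t}$ with $t>0$, then $\tilde O(1+Td^{-t/3})$ rounds suffice. This answers Q3.
\end{remark}

\subsection{Connection with Other Algorithms}

\noindent{\bf FedPD.} For $m=1$, a record is an agent's entire loss, and for $\delta^2\le\epsilon$ the optimal saving is $\Theta(\log(2\epsilon/\delta^2))$. This is the logarithmic branch of the relation reported in \cite{fedpd}. By Corollary \ref{cor:lb}, no local solver and no aggregation rule can improve on it while keeping the model private or the uploads short.

\smallskip
\noindent{\bf Drift correction.} Option I uses the correction of DANE and SCAFFOLD \cite{dane,scaffold} with the noisy averaging of \cite{dpfedavg}. Option II is a simplified form of the single-agent routine in \cite{diff2}. Theorem \ref{thm:main} shows that such routines need about $\sqrt d$ records per agent to give a polynomial saving, however their noise is designed.

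\section{Conclusion}

For high-dimensional non-convex FL, the communication that local computation can save without exposing a record is logarithmic in the local sample size, even when the data are i.i.d. This is a worst-case statement in the oracle model, and the matching algorithm uses many agents. We have not determined the optimal rate for $m\gg\sqrt d$. We also do not know whether a similar lower bound holds when agents have full descriptions of their losses but send messages of polynomial length.

\begin{thebibliography}{99}\small
\bibitem{fedpd} X. Zhang, M. Hong, S. Dhople, W. Yin, and Y. Liu. FedPD: A federated learning framework with optimal rates and adaptivity to non-IID data. arXiv:2005.11418, 2020.
\bibitem{dmns} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
\bibitem{dr} C. Dwork and A. Roth. \emph{The Algorithmic Foundations of Differential Privacy}. 2014.
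\bibitem{carmon} Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. arXiv:1710.11606, 2017.
\bibitem{patel} K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS, 2022.
\bibitem{bvr} T. Murata and T. Suzuki. Bias-variance reduced local SGD for less heterogeneous federated learning. ICML, 2021.
\bibitem{fedred} X. Jiang, A. Rodomanov, and S. U. Stich. Federated optimization with doubly regularized drift correction. arXiv:2404.08447, 2024.
\bibitem{diff2} T. Murata and T. Suzuki. DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning. arXiv:2302.03884, 2023.
\bibitem{mn} M. Menart and A. Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999, 2025.
\bibitem{stu} A. Smith, A. Thakurta, and J. Upadhyay. Is interaction necessary for distributed private learning? IEEE Symposium on Security and Privacy, 2017.
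\bibitem{brown} G. Brown, M. Bun, V. Feldman, A. Smith, and K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? STOC, 2021.
\bibitem{attias} I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, and D. M. Roy. Information complexity of stochastic convex optimization: Applications to generalization, memorization, and tracing. ICML, 2024.
\bibitem{gn} C. Guzm\'an and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{Journal of Complexity}, 2015.
\bibitem{bubeck} S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS, 2019.
\bibitem{buv} M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
\bibitem{dssuv} C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.
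\bibitem{gl} S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 2013.
\bibitem{dane} O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.
\bibitem{scaffold} S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.
\bibitem{dpfedavg} H. B. McMahan, D. Ramage, K. Talwar, and L. Zhang. Learning differentially private recurrent language models. ICLR, 2018.
\end{thebibliography}

\appendix

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:lb}}\label{app:lb}

\subsection{Notation}

We may assume $d=2D$, since the loss can ignore one coordinate. We write points as $z=(u,y)\in\R^D\times\R^D$. Records are denoted by $s,l\in\{0,1\}^\ell$.

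For a convex $h:\R^d\to\R$, let $\hat h(\xx)=\min_z\{h(z)+\frac12\norm{\xx-z}^2\}$ be its Moreau envelope, and let $\prox_h(\xx)$ be the minimizer. We use these standard facts: $\prox_h$ is continuous, and $\nabla\hat h(\xx)=\xx-\prox_h(\xx)$ is $1$-Lipschitz and belongs to $\partial h(\prox_h(\xx))$. The envelope is local in the following sense:
\begin{equation}\label{eq:local}
\text{if } h\ge h' \text{ everywhere and } h=h' \text{ near } \prox_{h'}(\xx),\ \text{ then } \hat h=\hat h' \text{ near } \xx .
\end{equation}
Indeed $\hat h\ge\hat h'$, and for $\xx'$ near $\xx$ the point $\prox_{h'}(\xx')$ gives the reverse inequality. We also use that a nonnegative function $\psi$ with $L'$-Lipschitz gradient satisfies $\norm{\nabla\psi}^2\le2L'\psi$.

Let $k$ be the least integer with $12m2^{-k}\le(\nu/4800)^2$, so that $2\le k\le\Lambda+29$. There are $B=R+1$ blocks of $k$ steps. For $1\le j\le k$, set
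\[
c_j=3\cdot2^{j-k},\quad \theta_j=\sqrt{mc_j},\quad \kappa=2mc_1,\quad
\rho=6\sqrt k,\quad a=4\rho,\quad G=4a\sqrt B,
\]
and define the tolerance
\[
\zeta=10^{-4}\min\Big\{\frac{\sqrt{c_1/m}}{\rho},\ \frac1{aG}\Big\}.
\]
Note that $\frac12(\nu/4800)^2<\kappa\le(\nu/4800)^2$. If the constant $c$ in Theorem \ref{thm:main} is small, then $Bk\le60cT\le T$, and
\begin{equation}\label{eq:zeta}
\zeta^{-2}\le C\big(km^2/\nu^2+k^2B\big)\le C\Lambda\big(m^2/\nu^2+T\big).
\end{equation}

\subsection{Main Constructions}

For $b\le B$, $j\le k$ and every record $l$, draw independent vectors $v_b$, $e_{b,j}$, $o^l_{b,j}$ from $\mathcal N(0,I_D/D)$. Put $e^l_{b,j}=e_{b,j}+\theta_jo^l_{b,j}$, and define
\[
\gamma_{b,j}=4\sum_{i<j}e_{b,i}+3e_{b,j},\qquad
\gamma^l_{b,j}=4\sum_{i<j}e^l_{b,i}+3e^l_{b,j},\qquad
\gamma_{b,k+1}=4\sum_{i\le k}e_{b,i}.
\]
The credit for passing the blocks before $b$ is $\Pi_b(u)=\sum_{b'<b}(2a\lin{v_{b'},u}-3)$. Block $b$ consists of the following convex functions of $(u,y)$, which we call \emph{pieces}:
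\begin{align*}
\mathsf{stop}_b&=\Pi_b(u)-2,\\
\mathsf{track}_{b,j}&=\Pi_b(u)+\lin{\gamma_{b,j},y}-j, && 1\le j\le k,\\
\mathsf{exit}_{b,t}&=\Pi_b(u)+\lin{\gamma_{b,k+1},y}+t\lin{v_b,u}-(k+1), && t\in\{1,a\},\\
\mathsf{side}^l_{b,j}&=\Pi_b(u)+\lin{\gamma^l_{b,j},y}-j-c_j/2, && 1\le j\le k,\ l\in\{0,1\}^\ell,\\
\mathsf{wall}_b&=\Pi_b(u)+\rho\norm y-2\rho^2 .
\end{align*}
There is one further piece, $\mathsf{wall}_0=G\norm u+\rho\norm y-3G^2$. We use three kinds of maxima:
\begin{itemize}
\item $h_\circ$ is the maximum of all pieces other than the side pieces;
\item $h_*$ is the maximum of all pieces;
\item $h_s$ is the maximum of all pieces, after the bonus $\kappa$ is added to every $\mathsf{side}^s_{b,j}$.
\end{itemize}
Let $H=10G^2$. Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(t)=\min\{1,(2-t/H)_+\}$, and set
\[
g[h](\xx)=\tfrac14\norm\xx^2-\varphi(\hat h(\xx)).
\]
The loss of record $s$ is
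\begin{equation}\label{eq:scale}
F(\xx;s)=\frac{7\cdot200^2\,\epsilon}{L}\;g[h_s]\Big(\frac{L\,\xx}{1400\sqrt\epsilon}\Big).
\end{equation}
This rescaling multiplies gradients by $200\sqrt\epsilon$. From now on we work in the coordinates of $g$.

Let $\cG$ be the event that the following hold.
\begin{enumerate}
\item[(G1)] All $v_b$ and $e_{b,j}$ have norm at most $2$, and all $\gamma_{b,j}$ have norm at most $5\sqrt k$. Every piece except $\mathsf{wall}_0$ has $u$-gradient of norm at most $3a\sqrt B=\frac34G$.
\item[(G2)] Write the gradient of any stop, track or exit piece as a combination of the vectors $(v_b,0)$ and $(0,e_{b,j})$. Its inner product with each of these vectors is within $1/20$ of the corresponding coefficient.
\end{enumerate}
There are $O(Bk)$ such gradients. Each is a Gaussian vector with mean squared norm $O(Bk)$, and its coefficients lie in $[0,2a]$. Gaussian tail bounds and a union bound give $\Pr[\cG]\ge\frac12$ when $D\ge CBk\log(Bk)$, which follows from \eqref{eq:dim}. The random loss in Theorem \ref{thm:main} is \eqref{eq:scale} conditioned on $\cG$.

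Finally we define the decoder. Given $\xx$, let $z=\prox_{h_\circ}(\xx)$. Then $\Dec_F(\xx)$ is the first $l$ for which $\mathsf{side}^l_{b,j}(z)\ge h_\circ(z)$ for some $b,j$. If there is no such $l$, it is $\bot$.

\subsection{Properties}

\begin{lemma}\label{lem:class}
The loss \eqref{eq:scale} satisfies A\ref{as:1}--A\ref{as:3} for every $\cP$. Moreover, $\norm{\nabla g[h_s]-\nabla g[h_*]}\le\nu/800$ everywhere, for every $s$.
\end{lemma}

\begin{proof}
Let $h$ be $h_s$ or $h_*$. Since $h\ge\mathsf{stop}_1=-2$, we have $\hat h\ge-2$ and $\norm{\nabla\hat h}^2\le2(\hat h+2)$. The function $\varphi'$ is $1/H$-Lipschitz and vanishes beyond $2H$. Hence $\varphi'(\hat h)\nabla\hat h$ has Lipschitz constant at most $1+2(2H+2)/H\le6$. So $\nabla g[h]$ is $7$-Lipschitz, which gives A\ref{as:1}.

Next, $g[h](0)\le2$ and $g[h]\ge-2H$, where $H=O(Bk)=O(cT)$. This gives A\ref{as:2} when $c$ is small.

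Finally, $0\le h_s-h_*\le\kappa$. Thus $\psi=g[h_*]-g[h_s]$ takes values in $[0,\kappa]$ and has a $14$-Lipschitz gradient. It follows that $\norm{\nabla\psi}\le\sqrt{28\kappa}\le\nu/800$. After rescaling, the gradients of two records differ by at most $\nu\sqrt\epsilon/2\le\delta$.
\end{proof}

The next lemma says that, without side pieces, a point with small gradient must have passed block $R$.

\begin{lemma}\label{lem:stationary}
Assume $\cG$. If $\norm{\nabla g[h_\circ](\xx)}\le1/100$, then $\lin{(v_R,0),\xx}>\zeta\norm\xx$.
\end{lemma}

\begin{proof}
Let $z=(u,y)=\prox_{h_\circ}(\xx)$ and $\Gamma=\xx-z\in\partial h_\circ(z)$. By (G1), the two components of $\Gamma$ have norms at most $G$ and $\rho$. Since $\nabla g[h_\circ](\xx)=\xx/2-\varphi'(\hat h_\circ(\xx))\Gamma$, we get $\norm\xx\le5G$. The function $h_\circ$ is $2G$-Lipschitz and $h_\circ(0)\le0$, so $\hat h_\circ(\xx)\le10G^2=H$, and $\varphi'$ equals $1$ there. Therefore
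\[
\norm{z-\Gamma}=\norm{\xx-2\Gamma}\le0.02 .
\]
In particular $\norm u\le G+0.02$ and $\norm y\le\rho+0.02$. At $z$ we thus have $\mathsf{wall}_0<\mathsf{stop}_1$ and $\mathsf{wall}_b<\mathsf{stop}_b$ for all $b\ge1$. So $\Gamma$ is a convex combination of gradients of stop, track and exit pieces, and every piece with positive weight attains $h_\circ(z)$.

By (G1) and (G2), each of $\lin{v_b,u}$ and $\lin{e_{b,j},y}$ is within $0.1$ of the weighted average of the corresponding coefficients. All coefficients are nonnegative. Let $b$ be the first block that carries positive weight, and suppose that $b<B$. Let $\pi$ be the total weight of $\mathsf{exit}_{b,a}$ and of all later blocks.

\emph{Case 1: $\pi\ge\frac14$.} Then $\lin{v_b,u}\ge a/4-0.1\ge a/5$. Each stop, track or exit piece of block $b$ is at most $\Pi_b+a\lin{v_b,u}+2\rho^2$. On the other hand, $\mathsf{stop}_{b+1}=\Pi_b+2a\lin{v_b,u}-5$. The difference is at least $a^2/5-2\rho^2-5>0$. So no piece of block $b$ attains the maximum, a contradiction.

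\emph{Case 2: $\pi<\frac14$.} Write $y_j=\lin{e_{b,j},y}$, and consider the list
\[
\mathsf{stop}_b,\ \mathsf{track}_{b,1},\ \dots,\ \mathsf{track}_{b,k},\ \mathsf{exit}_{b,1},\ \mathsf{exit}_{b,a}.
\]
Its members other than the last have total weight more than $\frac34$. We show that the first member with positive weight is strictly smaller than its successor, which is again a contradiction.
\begin{itemize}
\item If it is $\mathsf{stop}_b$, the difference is $3y_1+1\ge0.7$.
\item If it is $\mathsf{track}_{b,j}$, then $y_j\ge\frac94-0.1$. The difference is $y_j+3y_{j+1}-1>0$ for $j<k$, and $y_k+\lin{v_b,u}-1>0$ for $j=k$.
\item If it is $\mathsf{exit}_{b,1}$, then $\lin{v_b,u}\ge0.9$, and the difference is $(a-1)\lin{v_b,u}>0$.
\end{itemize}

Hence $b=B=R+1$, and every piece with positive weight has coefficient $2a$ on $v_R$. It follows that $\lin{(v_R,0),\xx}\ge4a-1>5G\zeta\ge\zeta\norm\xx$.
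\end{proof}

We call $v_b$ \emph{small at} $z=(u,y)$ if $|\lin{v_b,u}|\le\zeta\norm u$. Any other vector $w\in\R^D$ is \emph{small at} $z$ if $|\lin{w,y}|\le\zeta\norm y$. We will use that $\sum_{i\le j}\sqrt{c_i}\le3.5\sqrt{c_j}$.

\begin{lemma}\label{lem:foreign}
Assume $\cG$, and suppose that $o^l_{b,1},\dots,o^l_{b,k}$ are small at $z$. Then $\lin{\gamma^l_{b,j},y}\le\frac{11}{12}\rho\norm y$ for all $j$. Moreover, $\mathsf{side}^l_{b,j}<\mathsf{track}_{b,j}$ if $\norm y\le24\rho$, and $\mathsf{side}^l_{b,j}+\kappa<\mathsf{wall}_b$ if $\norm y>24\rho$.
\end{lemma}

\begin{proof}
We have
\[
|\lin{\gamma^l_{b,j}-\gamma_{b,j},y}|\le14\sqrt{mc_j}\,\zeta\norm y\le\frac{c_j\norm y}{500\rho}.
\]
Together with $\norm{\gamma_{b,j}}\le\frac56\rho$, this gives the first claim. If $\norm y\le24\rho$, the right side is less than $c_j/2$. If $\norm y>24\rho$, then $\frac{11}{12}\rho\norm y<\rho\norm y-2\rho^2$, and $\kappa<j$.
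\end{proof}

We now describe what an agent can see. Fix the data set $\cD$, a subset $S\subseteq\cD$ of $m$ records, and a block $b$. The \emph{$(b,S)$-visible} pieces are:
\begin{itemize}
\item $\mathsf{wall}_0$, and all pieces of the blocks before $b$ except the side pieces of records outside $\cD$;
\item $\mathsf{stop}_b$, $\mathsf{wall}_b$, and $\mathsf{side}^l_{b,j}$ for $l\in S$ and $j\le k$.
\end{itemize}
For $s\in S$, let $h_s^{b,S}$ be their maximum, with the bonus for $s$ included. Define
\[
\bar o_j=\frac1m\sum_{l\in S}o^l_{b,j},\qquad
n_j=\frac{\theta_j\bar o_j-c_je_{b,j}}{\sqrt{c_j+c_j^2}} .
\]
Because $\theta_j^2/m=c_j$, the vector $n_j$ has law $\mathcal N(0,I_D/D)$ and is uncorrelated with every $e^l_{b,j}$, $l\in S$. By joint Gaussianity it is independent of them. The \emph{$(b,S)$-hidden} vectors are
\begin{gather*}
n_j;\qquad v_{b'}\ \ (b'\ge b);\qquad e_{b',j},\ o^l_{b',j}\ \ (b'>b);\\
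o^l_{b,j}\ \ (l\notin S);\qquad o^l_{b',j}\ \ (b'<b,\ l\notin\cD).
\end{gather*}
The following lemma is the main step of the proof.

\begin{lemma}\label{lem:mask}
Assume $\cG$, and let $s\in S$. If all $(b,S)$-hidden vectors are small at $z$, then $h_s=h_s^{b,S}$ near $z$.
\end{lemma}

\begin{proof}
There are finitely many pieces, and all are continuous. It therefore suffices to show that no invisible piece attains $h_s(z)$.

\emph{Step 1: large arguments.} By (G1) and Lemma \ref{lem:foreign}, every invisible piece is at most $\frac34G\norm u+\rho\norm y$. This is less than $\mathsf{wall}_0$ if $\norm u>12G$, so assume $\norm u\le12G$. Then $a|\lin{v_{b'},u}|\le0.01$ for $b'\ge b$, and hence
\begin{equation}\label{eq:credit}
\Pi_{b'}\le\Pi_b-2\qquad\text{for } b'>b .
\end{equation}
This excludes the stop and wall pieces of later blocks. If $\norm y>24\rho$, each remaining invisible piece, say of block $b'$, is at most $\Pi_{b'}+\frac{11}{12}\rho\norm y<\mathsf{wall}_{b'}$. So assume also that $\norm y\le24\rho$.

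\emph{Step 2: other records and later blocks.} Lemma \ref{lem:foreign} excludes every invisible side piece with $l\ne s$. For $b'>b$ we have $|\lin{e_{b',j},y}|\le24\rho\zeta\le0.01$. So the track and exit pieces of block $b'$ are at most $\Pi_{b'}-0.9$, and by Lemma \ref{lem:foreign} its side pieces are at most $\Pi_{b'}-0.9+\kappa$. By \eqref{eq:credit}, all of these are less than $\mathsf{stop}_b$. Only the track and exit pieces of block $b$ remain.

\emph{Step 3: the agent's side pieces overfit.} Write $y_j=\lin{e_{b,j},y}$ and $y_0=0$. Let $P_0=\mathsf{stop}_b(z)$ and $P_j=\mathsf{track}_{b,j}(z)$ for $1\le j\le k$. Define
\[
A_j=4\sum_{i<j}c_iy_i+3c_jy_j .
\]
Since $\theta_i\bar o_i=c_ie_{b,i}+\sqrt{c_i+c_i^2}\,n_i$ and $c_i\le3$, the mean of $\lin{\gamma^l_{b,j}-\gamma_{b,j},y}$ over $l\in S$ differs from $A_j$ by at most
\[
8\sum_{i\le j}\sqrt{c_i}\cdot24\rho\zeta\le0.1\,c_j .
\]
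The mean bonus over $S$ is $\kappa/m=2c_1$. A maximum is at least a mean, so
\begin{equation}\label{eq:overfit}
h_s(z)\ge P_j+A_j+2c_1-0.6\,c_j\qquad(1\le j\le k).
\end{equation}

\emph{Step 4: a bound on $A_j$ at a maximal piece.} We have
\[
P_i-P_{i-1}=3y_i+y_{i-1}-t_i,\qquad t_1=-1,\quad t_2=\dots=t_k=1 .
\]
If $P_{k+1}$ denotes the value of either exit piece, the same identity holds for $i=k+1$, with $y_{k+1}=0$ and some $t_{k+1}\in[0.99,1.01]$. Suppose that $P_J=h_s(z)$ for some $1\le J\le k+1$. For any weights $0=w_0\le w_1\le\dots\le w_J$, summation by parts gives
\[
\sum_{i=1}^Jw_i(P_i-P_{i-1})=\sum_{i=1}^J(w_i-w_{i-1})(P_J-P_{i-1})\ge0,
\]
that is,
\begin{equation}\label{eq:abel}
\sum_{i=1}^Jw_i(3y_i+y_{i-1})\ge\sum_{i=1}^Jw_it_i .
\end{equation}
We generate the weights backward by the rule $3w_i+w_{i+1}=4c_i$. If $w_{i+1}\in[\frac23c_{i+1},c_{i+1}]=[\frac43c_i,2c_i]$, then $w_i\in[\frac23c_i,\frac89c_i]$. The weights produced in this way are therefore positive and increasing, and $w_1\le c_1$.

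If $J\le k$, start from $w_J=c_J$. The left side of \eqref{eq:abel} is then $A_J$, so $A_J\ge c_J-2c_1$. By \eqref{eq:overfit}, $h_s(z)\ge P_J+0.4c_J$, a contradiction.

If $J=k+1$, start from $w_{k+1}=w_k=2=\frac23c_k$, and use the rule for $i<k$. The coefficient of $y_k$ on the left of \eqref{eq:abel} is $8=3c_k-1$. The left side is thus $A_k-y_k$, and $A_k\ge y_k+2-c_1$. By \eqref{eq:overfit},
\[
h_s(z)\ge P_k+y_k+0.2>P_k+y_k-t_{k+1}=P_{k+1},
\]
which is again a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Fix the data set $\cD$ and the algorithm's random seed. For now, draw the Gaussian vectors without conditioning on $\cG$. Consider the \emph{simulated run}, in which a query of agent $i$ in round $r$ on record $s$ is answered using $g[h_s^{r,\cD_i}]$ in place of $g[h_s]$. If necessary, extend the algorithm arbitrarily so that it is defined for all answers.

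Let $\mathcal F_r$ be generated by the vectors $v_b$, $e_{b,j}$ and $o^l_{b,j}$ with $b<r$ and $l\in\cD$. The function $h_s^{r,\cD_i}$ is determined by $\mathcal F_r$ and the vectors $e^l_{r,j}$, $l\in\cD_i$. By induction on $r$, everything that happens before round $r$ of the simulated run is $\mathcal F_r$-measurable.

Let $(\xx,s)$ be a query of agent $i$ in round $r$, and let $z$ be the proximal point of $\xx$ for $h_s^{r,\cD_i}$. Both are determined by $\mathcal F_r$ and the vectors $e^l_{r,j}$, $l\in\cD_i$. So $z$ is independent of each $(r,\cD_i)$-hidden vector, and each such vector fails to be small at $z$ with probability at most $2e^{-D\zeta^2/2}$.

Similarly, the simulated output $\hat\xx$ is independent of $v_R$, and $\hat z=\prox_{h_\circ}(\hat\xx)$ is independent of every $o^l_{b,j}$ with $l\notin\cD$. Take a union bound over $O(NQR\,Bk\,2^\ell)$ events, and apply \eqref{eq:dim} and \eqref{eq:zeta}. With probability at least $1-p/2$, all of the following hold:
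\begin{enumerate}
\item[(a)] for every query, all hidden vectors are small at its proximal point;
\item[(b)] every $o^l_{b,j}$ with $l\notin\cD$ is small at $\hat z$;
\item[(c)] $|\lin{(v_R,0),\hat\xx}|\le\zeta\norm{\hat\xx}$.
\end{enumerate}
Since $\Pr[\cG]\ge\frac12$, they hold with probability at least $1-p$ conditionally on $\cG$. Assume $\cG$ and (a)--(c).

By (a), Lemma \ref{lem:mask} and \eqref{eq:local}, each simulated answer equals the true answer. By induction over the queries, the true run coincides with the simulated run. By (b) and Lemma \ref{lem:foreign}, the decoder does not return a record outside $\cD$.

Suppose that it returns $\bot$. Then $h_*=h_\circ$ near $\hat z$, so $g[h_*]=g[h_\circ]$ near $\hat\xx$ by \eqref{eq:local}. By (c) and Lemma \ref{lem:stationary}, $\norm{\nabla g[h_*](\hat\xx)}>1/100$. By Lemma \ref{lem:class}, every convex combination of the vectors $\nabla g[h_s](\hat\xx)$ has norm greater than $1/200$. After the rescaling \eqref{eq:scale}, this says that $\norm{\nabla f(\hat\xx)}^2>\epsilon$ for every $\cP$. \hfill$\blacksquare$

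\subsection{Proof of Corollary \ref{cor:lb}}

Let $M=2^\ell$ be the least power of two with $M\ge10\,((Nm)^2+Nme^\alpha)$. Let $\cP$ be uniform on $\{0,1\}^\ell$, and take $p=0.1$. Then \eqref{eq:dim2} implies \eqref{eq:dim}. The records are distinct except with probability at most $(Nm)^2/M$. By Theorem \ref{thm:main},
\[
\Pr[\hat\xx\text{ is $\epsilon$-stationary}]\le0.1+(Nm)^2/M+\Pr[\Dec_F(\hat\xx)\in\cD].
\]

In case (i), fix $F$ and a position in the data set, and let $s$ be the record in that position. Replacing it by a fixed string gives an output $\hat\xx'$ that is independent of $s$. Hence
\[
\Pr[\Dec_F(\hat\xx)=s]\le e^\alpha\Pr[\Dec_F(\hat\xx')=s]+\beta\le e^\alpha/M+\beta .
\]
In case (ii), fix $F$, the seed, and the data of all agents except $i$. The output then takes at most $2^\alpha$ values, so $\Pr[\Dec_F(\hat\xx)\in\cD_i]\le m2^\alpha/M$.

In both cases $\Pr[\Dec_F(\hat\xx)\in\cD]\le Nme^\alpha/M+0.1$. The success probability is therefore at most $0.3$ on average over $F$, and hence for some $F$. \hfill$\blacksquare$

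\section{Proof of Theorem \ref{thm:ub}}\label{app:ub}

\subsection{Privacy}

We use the Gaussian mechanism \cite[Theorem A.1]{dr}: for $\alpha\in(0,1)$, if replacing one record changes a vector by at most $\sigma$, then adding $\lambda\sigma Z$ to that vector is $(\alpha,\beta)$-private. Each record enters at most one noisy quantity. The sensitivity of that quantity is at most
\begin{itemize}
\item $\delta/(nm)$ for $\hat g$, by A\ref{as:3};
\item $2K\sqrt\epsilon/(Ln)$ for the average in Option I, because each step has length at most $\sqrt\epsilon/L$;
\item $2K\sqrt\epsilon/m'$ for a step of Option II, by A\ref{as:1} and the same bound on the steps.
\end{itemize}
Everything before that quantity is independent of the record, and everything after it is post-processing. The output is therefore $(\alpha,\beta)$-private. The algorithm uses at most $2nE\le CnT$ agents.

\subsection{Case I}

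Let $\omega=10^{-3}$. Write $\norm X_2=(\E\norm X^2)^{1/2}$, conditionally on the point $\xx$ at the start of a stage. The records used in the stage are independent of $\xx$. By A\ref{as:3},
\[
\eta\triangleq\norm{\hat g-\nabla f(\xx)}_2\le\frac{\delta}{\sqrt{nm}}+\frac{\lambda\delta\sqrt d}{nm}.
\]
Let $K\ge1$ be the largest integer with $2^{K+1}(K-1)\le\frac\omega3\sqrt m/\nu$. Since $\sqrt m/\nu=2^{(\Lambda-1)/2}$, we have $\Lambda/33\le K\le\Lambda$ and $2^K\le2\sqrt m/\nu$.

Define the reference path by $\bar\xx_0=\xx$ and $\bar\xx_{q+1}=\bar\xx_q-\clip(g_q)/L$, where $g_q=\nabla f(\bar\xx_q)$. The vector $\nabla F(\bar\xx_q;\xi)-\nabla F(\xx;\xi)$ has root-mean-square deviation at most $\min\{2\delta,q\sqrt\epsilon\}\le2q\nu\sqrt\epsilon$. Hence, for $q<K$,
\[
\norm{\nabla f_i(\bar\xx_q)-\nabla f_i(\xx)+\hat g-g_q}_2\le\eta'\triangleq\frac{2(K-1)\nu\sqrt\epsilon}{\sqrt m}+\eta .
\]
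The map $\clip$ is $1$-Lipschitz, so $\norm{\xx^i_{q+1}-\bar\xx_{q+1}}_2\le2\norm{\xx^i_q-\bar\xx_q}_2+\eta'/L$. Let $\tilde\xx_q$ be the noisy average that the server obtains if the stage ends after $q\le K$ steps. By the choice of $K$ and $n$, and because $\delta/\nu=\mu\sqrt\epsilon$,
\begin{equation}\label{eq:track}
\norm{\tilde\xx_q-\bar\xx_q}_2\le\frac{2^K\eta'}{L}+\frac{2\lambda K\sqrt{d\epsilon}}{Ln}\le\frac{\omega\sqrt\epsilon}{L}.
\end{equation}

Put $\phi_q=\norm{g_q}\min\{\norm{g_q},\sqrt\epsilon\}$. Smoothness gives $f(\bar\xx_{q+1})\le f(\bar\xx_q)-\phi_q/(2L)$. It also gives $\sqrt\epsilon\norm{g_K}\le\sqrt\epsilon\norm{g_{K-1}}+\epsilon\le\phi_{K-1}+2\epsilon$. With \eqref{eq:track},
\[
\E f(\tilde\xx_K)\le f(\bar\xx_K)+\frac\omega L(\phi_{K-1}+2\epsilon)+\frac{\omega^2\epsilon}{2L}
\le f(\xx)-\frac1{4L}\sum_{q<K}\phi_q+\frac{3\omega\epsilon}{L}.
\]
Sum this over $E$ complete stages. At the uniformly chosen stage and step, $\E\phi_q\le4L\Delta/(EK)+12\omega\epsilon\le0.016\,\epsilon$. By Markov's inequality, $\norm{g_q}\le\sqrt\epsilon/2$ except with probability $0.064$. By \eqref{eq:track}, $L\norm{\tilde\xx_q-\bar\xx_q}\le\sqrt\epsilon/2$ except with probability $4\omega^2$. When both hold, the output $\tilde\xx_q$ is $\epsilon$-stationary.

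\subsection{Case II}

Write the argument of $\clip$ in step $q$ as $\nabla f(\xx_q)+\chi_q$. The batch used in that step is independent of $\xx_q$, and $m'\ge m/(2K)$. Since $L\norm{\xx_q-\xx}\le K\sqrt\epsilon$ and $\lambda\ge1$, the choice of $K$ and $n$ gives
\[
\norm{\chi_q}_2\le\eta+K\sqrt{\frac{2K\epsilon}{m}}+\frac{4\lambda K^2\sqrt{d\epsilon}}{m}\le\omega\sqrt\epsilon .
\]
Let $V_q=\clip(\nabla f(\xx_q)+\chi_q)$. Then $\lin{\nabla f(\xx_q)+\chi_q,V_q}\ge\norm{V_q}^2$, so smoothness yields
\[
f(\xx_{q+1})\le f(\xx_q)-\frac{\norm{V_q}^2}{2L}+\frac{\norm{\chi_q}\norm{V_q}}{L}
\le f(\xx_q)-\frac{\norm{V_q}^2}{4L}+\frac{\norm{\chi_q}^2}{L}.
\]
At the uniformly chosen stage and step, $\E\norm{V_q}^2\le4L\Delta/(EK)+4\omega^2\epsilon\le0.005\,\epsilon$. Thus both $\norm{V_q}$ and $\norm{\chi_q}$ are at most $\sqrt\epsilon/2$, except with probability $0.02+4\omega^2$. In that event no clipping occurs, and $\norm{\nabla f(\xx_q)}\le\sqrt\epsilon$. \hfill$\blacksquare$

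\end{document}
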